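\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{noitemsep}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Generative Priors for Calder\'on's Problem:\\ H\"older Stability Without Injectivity or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
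\maketitle

\begin{abstract}
We study inverse problems whose unknown lies in the range of a generative model with values in a function space. The generator need not be injective or smooth, and its outputs may have moving discontinuities. Our main result concerns Calder\'on's problem. Add to the generator an arbitrarily small known bias, drawn at random at all scales of a multiresolution analysis. Then, almost surely, the conductivity depends H\"older continuously on finitely many boundary measurements, uniformly over the range. The voltages are prescribed in advance, they may be supported in any boundary patch, and their number is linear in the box dimension of the range. The conductivities may be piecewise Lipschitz on unknown and degenerate polyhedral partitions in any dimension, or merely of bounded variation in the plane. The statement is false without the bias, and it relies on the nonlinearity of the problem. For linear problems, where a bias has no effect, we prove that every bounded subanalytic generator gives H\"older stability, with an exponent that is independent of the measurements.
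\end{abstract}

\section{Introduction}

Calder\'on's problem asks for the conductivity of a body, given the currents produced by voltages applied at its boundary. It is the model of electrical impedance tomography (EIT) and the standard example of a severely ill-posed problem. Under smoothness bounds its stability is logarithmic \cite{Ale88}, and no better \cite{Man01}. Lipschitz stability is restored on certain finite-dimensional classes, such as piecewise constant conductivities on a known partition \cite{AV05} or nondegenerate polyhedral inclusions \cite{ABFV}. In several cases finitely many measurements suffice \cite{AS19,Har19,AAS}.

Generative neural networks provide finite-dimensional classes that are learned from data \cite{Bora}. Alberti, Santacesaria and Sciutto \cite{CGNN} introduced continuous generative neural networks (CGNNs), whose layers act between the spaces of a multiresolution analysis. They gave conditions under which a CGNN is a $C^1$ injective immersion, and deduced Lipschitz stability from the theory of inverse problems on manifolds in \cite{AAS}. They left open whether non-injective generators can be used, and they asked for extensions to Lipschitz activations and to generators of discontinuous signals. These questions share one difficulty. The range of such a generator is not a manifold: it crosses itself, and the shapes that it contains can merge, become thin or disappear. If edges move with the latent variable, the range does not lie in any finite-dimensional linear space either.

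Recent work has weakened the hypotheses in other directions. C\^arstea \cite{Car26} showed that uniqueness implies H\"older stability on compact subsets of an open parameter set on which the data are analytic. For analytic model classes, uniqueness persists with a number of random measurements that is linear in the dimension \cite{APSS}. For $W^{2,\infty}$ conductivities in dimension at least three, a single random current gives uniqueness on finite-dimensional classes, including the ranges of non-injective networks, and Lipschitz stability on compact subsets of embedded $C^2$ manifolds \cite{ASS}. The latter paper also reports a uniqueness theorem of Harrach for piecewise polynomial conductivities, and it raises the question of bounding the law of its random stability constant. Each of these stability estimates requires an analytic or differentiable structure.

In this work (Section~\ref{sec:gen}) we ask only that the range $\M$ have finite box dimension, and that its elements have some spatial regularity. We keep one feature of a CGNN, namely a bias term at each scale, and we continue it to all scales with small random coefficients. Call the resulting function $b$.

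Our main result (Section~\ref{sec:cal}) is that almost every $b$ makes Calder\'on's problem H\"older stable on the whole of $\M+b$. No hypothesis is made on the injectivity of the generator, of the forward map or of their differentials. Any voltages that are linearly independent modulo constants will do, provided that their number exceeds a constant times the dimension of $\M$. We also bound the tail of the stability constant. In particular, for almost every $b$, H\"older stability holds simultaneously for all networks with ReLU and Heaviside activations. Thus the exponential instability of Calder\'on's problem, which can occur along a single curve of conductivities, is removed from each such class by an arbitrarily small translation.

The theorem is a smoothed analysis in the sense of Spielman and Teng \cite{ST04}. Its final covering argument is the one used in prevalent embedding theorems \cite{SYC,HK99}. In those theorems the measurement map is perturbed freely. Here the map is fixed by the equation, and the work consists in proving that a change of background perturbs it in sufficiently many directions. For this we use the fact, familiar from acousto-electric imaging \cite{ABCTF}, that a localized change of conductivity reveals the local energy density. That nonlinearity may be needed for randomization to improve stability was suggested in \cite{ACP}. Stability with high probability for random conductivities is the subject of the recent preprint \cite{Rand}, whose full text we have not consulted. In our theorem the two unknowns are not random, and they may be chosen after $b$.

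A bias cancels from a linear problem, so a different argument is needed for deblurring or Fourier sampling. Our second result (Section~\ref{sec:lin}) treats these problems, without randomness, for all bounded subanalytic generators. It extends to several variables, and makes quantitative, the determination of piecewise algebraic functions of one variable by finitely many moments \cite{SY}. For sets defined by a single polynomial inequality, see \cite{LP,Put}. The proofs are in Section~\ref{sec:proofs}, apart from a unique continuation estimate that is proved in Appendix~\ref{app}.

\section{Generators in function spaces}\label{sec:gen}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. Functions and vector fields on $\Omega$ are extended by zero whenever they are translated.

\subsection{The range of a generator}

A \emph{generator} is a map $G\colon K\to L^1(\Omega)$, where $K\subset\R^S$ is bounded. Since $G$ need not be injective, our statements concern the elements of its range $\M=G(K)$.

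\begin{defn}
The set $\M$ has \emph{dimension at most $D$} if there is $C$ such that, for every $r\in(0,1]$, it is covered by at most $Cr^{-D}$ balls of $L^1(\Omega)$ with radius $r$ and centers in $\M$.
\end{defn}

If $G$ is Lipschitz, one can take $D=S$. If it is H\"older with exponent $a$, one can take $D=S/a$. We measure spatial regularity by means of two classes.

\begin{defn}
Let $E\ge1$, let $n\ge0$ be an integer and let $\tau\in(0,1]$. Consider a measurable function $\gamma\colon\Omega\to[1/2,E]$.
\begin{enumerate}
\item We write $\gamma\in\mathcal P(E,n)$ if there are at most $n$ hyperplanes such that $|\gamma(x)-\gamma(y)|\le E|x-y|$ whenever $x,y\in\Omega$ lie in the same \emph{cell}, that is, in the same component of the complement of the hyperplanes in $\R^d$.
\item We write $\gamma\in\mathcal R(E,\tau)$ if $\|\gamma(\cdot+y)-\gamma\|_{L^1(\R^d)}\le E|y|^\tau$ for $|y|\le1$.
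\end{enumerate}
\end{defn}

The hyperplanes depend on $\gamma$. There is no lower bound on their angles, on the sizes of the cells or on the jumps. We have $\mathcal P(E,n)\subset\mathcal R(E',1)$ for some $E'$, and a bound on the total variation also gives membership in some $\mathcal R(E',1)$. Both classes are compact in $L^1(\Omega)$, by the Arzel\`a--Ascoli and Kolmogorov--Riesz theorems. In the following examples we assume that the outputs take values in a fixed interval $[1,E]$.

\paragraph{CGNNs} Consider the architecture of \cite{CGNN}, with arbitrary filters and a Lipschitz activation such as the ReLU. After restriction to $\Omega$ it is a Lipschitz map into a finite-dimensional space. If the scaling function is Lipschitz, or is the Haar function, then $\M$ lies in some $\mathcal P(E',n)$, and $D=S$.

\paragraph{Networks evaluated pointwise} Let $G(z)(x)=\mathcal N(z,x)$, where $\mathcal N$ is a feedforward network with ReLU and Heaviside activations. The outputs jump across interfaces that move with $z$. Each output is affine where the activation pattern is constant. Hence there are $n$ and $E'$, depending only on $\Omega$, on the architecture and on bounds for $z$ and for the weights, such that
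\[
\M\subset\mathcal L(E',n):=\{u\in\mathcal P(E',n): u\ge1 \text{ and $u$ is affine on each of its cells}\}.
\]
An element of $\mathcal L(E',n)$ is specified by $n$ unit normals, $n$ bounded offsets and $2^n$ affine functions with bounded coefficients. It depends on these parameters in a Lipschitz way in $L^1(\Omega)$, so $\mathcal L(E',n)$ has finite dimension.

\paragraph{Infinite depth} Suppose that networks $G_j$ satisfy $\sup_z\|G_j(z)-G(z)\|_{L^1}\le C2^{-aj}$ with $a>0$, and that $G_j(z)(x)$ is bounded and Lipschitz in $(z,x)$ with constants $C2^{a'j}$. Optimizing over $j$ shows that $G$ is H\"older and that $\M$ lies in some $\mathcal R(E',\tau)$. The outputs may jump across curved or fractal sets.

\subsection{The multiscale bias}

The layer at scale $j$ of a CGNN has a bias in the space $V_j$ spanned by the functions
\[
\beta_{j,k}(x)=\phi(2^jx-k),\qquad k\in\Z^d.
\]
We only need that $\phi\colon\R^d\to\R$ is Lipschitz and compactly supported, with $\int\phi=1$. Tensor products of sufficiently regular Daubechies scaling functions are examples. Let $I_j$ be the set of those $k$ for which the support of $\beta_{j,k}$ meets $\Omega$, so that $\#I_j\le C2^{jd}$. Fix $s>1$ and set
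\begin{equation}\label{eq:bias}
b=\rho\sum_{j\ge0}2^{-js}\sum_{k\in I_j}\xi_{j,k}\,\beta_{j,k},
\end{equation}
where the $\xi_{j,k}$ are independent and uniformly distributed on $[-1,1]$. The amplitude $\rho\in(0,1]$ is any number so small that $\|b\|_{W^{1,\infty}(\R^d)}\le1/2$ for all values of the coefficients. If $\phi\in C^\ell$ and $s>\ell$, then $\|b\|_{C^\ell}\le C\rho$.

The function $b$ is drawn once and is known. It can be viewed as part of the generator $G+b$, or as a fine texture of the background in which the unknown is placed.

\section{Stability of Calder\'on's problem with generative models}\label{sec:cal}

Given a conductivity $\gamma$ and a Lipschitz function $g$ on $\partial\Omega$, let $w_\gamma^g\in H^1(\Omega)$ solve
\[
\dv(\gamma\nabla w)=0\ \text{ in }\Omega,\qquad w=g\ \text{ on }\partial\Omega .
\]
The Dirichlet-to-Neumann map $\Lambda_\gamma$ corresponds to the bilinear form
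\[
\F(\gamma)[g,g']=\langle\Lambda_\gamma g,g'\rangle=\int_\Omega\gamma\,\nabla w_\gamma^g\cdot\nabla w_\gamma^{g'}.
\]
We restrict this form to the span $V$ of $m$ given voltages $g_1,\dots,g_m$. The data are thus the $m\times m$ matrix $\F(\gamma)=(\F(\gamma)[g_a,g_{a'}])_{a,a'}$, whose Euclidean norm is denoted by $|\F(\gamma)|$.

\paragraph{Assumptions on the generator}
\begin{hyp}\label{hyp:gen}
The range $\M$ has dimension at most $D$, every $u\in\M$ satisfies $u\ge1$, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\M\subset\mathcal P(E,n)$;
\item $d=2$, $\Omega$ is simply connected and $\M\subset\mathcal R(E,\tau)$.
\end{enumerate}
\end{hyp}

The lower bound $1$ is only a normalization. For some $E'$ depending on $E$ and $\Omega$, all the conductivities $u+b$ belong to the class $\A=\mathcal P(E',n)$ in case (a), and to $\A=\mathcal R(E',\tau)$ in case (b).

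\paragraph{Assumptions on the measurements}
By Meyers' theorem \cite{Mey63} there is $p>2$, depending only on $\Omega$ and $E$, such that
\begin{equation}\label{eq:meyers}
\|\nabla w_\gamma^g\|_{L^p(\Omega)}\le C\|g\|_{W^{1,\infty}(\partial\Omega)},\qquad\gamma\in\A.
\end{equation}
We put $\theta=1-2/p\in(0,1)$.

\begin{hyp}\label{hyp:meas}
The functions $g_1,\dots,g_m$ are Lipschitz and linearly independent modulo constants, and $m>2dD/\theta$.
\end{hyp}

If the $g_a$ are supported in an open subset of $\partial\Omega$, then $\F$ only involves voltages and currents on that subset.

\paragraph{The stability theorem}
\begin{thm}\label{thm:main}
Assume Hypotheses~\ref{hyp:gen} and \ref{hyp:meas}, let $\Omega_0\Subset\Omega$ be open, and let $b$ be given by \eqref{eq:bias}. There are $\alpha\in(0,1]$ and $C>0$, independent of $\rho$, with the following property. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
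\begin{equation}\label{eq:main}
\|u-v\|_{L^1(\Omega_0)}\le\frac{C}{\rho\eta}\,\big|\F(u+b)-\F(v+b)\big|^{\alpha}\qquad\text{for all }u,v\in\M .
\end{equation}
In particular, for almost every $b$, the map $\F$ is injective on $\M+b$, and a H\"older estimate with exponent $\alpha$ holds.
\end{thm}

\begin{proof}[Sketch of the proof]
Fix $u\ne v$, and regard $\Phi=\F(u+b)-\F(v+b)$ as a function of the coefficients of $b$ at one fine scale. Write $\gamma_1=u+b$ and $\gamma_2=v+b$, and let $w_1,w_2$ be the solutions with voltage $g$. Up to normalization and small errors, the first and second derivatives of $\Phi[g,g]$ with respect to the coefficient located at $x$ are
\[
|\nabla w_1(x)|^2-|\nabla w_2(x)|^2\qquad\text{and}\qquad\frac{q(\nabla w_1(x))}{\gamma_1(x)}-\frac{q(\nabla w_2(x))}{\gamma_2(x)},
\]
where $q$ is a positive definite quadratic form. If the first expression is small on average, then $\nabla w_1$ is close to $\nabla w_2$, and the second one detects $\gamma_1-\gamma_2$. Consequently the first expression is very unlikely to be small. When it is not small for any $g$, a triangular choice of points and voltages shows that the Jacobian of $\Phi$ has rank at least $m/d$. All the bounds are polynomial in $\|u-v\|_{L^1(\Omega_0)}$. This makes the event $|\Phi|\le\eps$ rare enough for a union bound over a net of $\M\times\M$. The details are in Section~\ref{sub:main}.
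\end{proof}

The theorem applies to each of the countably many classes $\mathcal L(E,n)$ with integer $E$, and to each set in a countable exhaustion of $\Omega$. This gives the following statement, in which the network may be chosen after $b$.

\begin{cor}
Let $g_1,g_2,\dots$ be Lipschitz and linearly independent modulo constants. Almost every $b$ has the following property. For every architecture with ReLU and Heaviside activations, every bound on the weights and on the latent variable, and every $\Omega_0\Subset\Omega$, there are $m$, $\alpha$ and $C$ such that
\[
\|u-v\|_{L^1(\Omega_0)}\le C\max_{a,a'\le m}\big|\langle(\Lambda_{u+b}-\Lambda_{v+b})g_a,g_{a'}\rangle\big|^\alpha
\]
for all functions $u,v\ge1$ computed pointwise by such networks. Only $C$ depends on $b$.
\end{cor}

\begin{remark}[The bias cannot be fixed in advance]
Fix $b$ and $V$. Apply the Borsuk--Ulam theorem to $f\mapsto\F(2+f+b)$ on a small sphere in an $(m^2+1)$-dimensional subspace of $C_c^\infty(\Omega_0)$. This gives $u\ne v$ with the same data, so uniqueness fails on a segment. The full Dirichlet-to-Neumann map does not give H\"older stability either. On the ball, Mandache \cite{Man01} constructed pairs of conductivities, bounded in $C^2$ and differing only in a smaller ball, whose uniform distance is $\delta$ and whose maps are at distance at most $\exp(-\delta^{-c})$. Take a rapidly convergent sequence of such pairs with $\delta\to0$, and join all of them by segments. The resulting path has finite length. After multiplication by a constant it is the range of a Lipschitz generator with $S=1$ that satisfies Hypothesis~\ref{hyp:gen}, and no H\"older estimate holds on it for $b=0$.
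\end{remark}

\begin{remark}[Lipschitz stability can fail for every bias]
Let $x_0\in\Omega_0$, and let $0\neq\psi\in C_c^\infty(\R^d)$ have zero mean. For small $t>0$ put $f_t=t\psi((\cdot-x_0)/t)$. The curve $t\mapsto2+f_t$, with $f_0=0$, satisfies Hypothesis~\ref{hyp:gen}, and $\|f_t\|_{L^1}=ct^{d+1}$. The solutions for the Lipschitz conductivity $2+b$ are locally $C^{1,1/2}$. Therefore
\[
\big(\F(2+f_t+b)-\F(2+b)\big)[g,g']=\int f_t\,\nabla w^g_{2+b}\cdot\nabla w^{g'}_{2+b}+O(\|f_t\|_{L^2}^2)=O(t^{d+3/2}),
\]
and \eqref{eq:main} cannot hold with $\alpha=1$.
\end{remark}

\begin{remark}[Reconstruction]
Suppose that $|y-\F(u+b)|\le\eps$ with $u\in\M$, and that \eqref{eq:main} holds. Every latent vector $z$ with $|y-\F(G(z)+b)|\le C\eps$ then satisfies $\|G(z)-u\|_{L^1(\Omega_0)}=O(\eps^\alpha)$. By Lemma~\ref{lem:ell} below, such a vector is found by scanning a net with $O(\eps^{-D/\theta})$ points. We make no claim about gradient methods, which can stall for non-injective generators \cite{CGNN}.
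\end{remark}

\section{Stability of linear inverse problems with generative models}\label{sec:lin}

In this section $d\ge1$, $B$ is the closed unit ball of $\R^d$, and the generated functions vanish outside $B$.

\begin{hyp}\label{hyp:sub}
The function $(z,x)\mapsto G(z)(x)$ is bounded and globally subanalytic on $K\times B$.
\end{hyp}

Globally subanalytic functions are closed under composition. They include the semialgebraic functions and the restrictions of analytic functions to compact boxes. If $K$ is a cube, the hypothesis thus holds for every network evaluated pointwise whose activations are ReLUs, Heaviside functions, polynomials, sigmoids or sines. Interfaces may be curved and may form cusps.

\begin{thm}\label{thm:lin}
Assume Hypothesis~\ref{hyp:sub}. There is an integer $N$, depending only on $G$, with the following property. Let $\varphi_1,\varphi_2,\ldots\in C^\infty(\R^d)$, and suppose that no nonzero distribution supported in $B$ annihilates all of them. Then there are $m$ and $C$ such that
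\[
\|u-v\|_{H^{-N-d}(\R^d)}+\|u-v\|_{L^2(\R^d)}^{2N+d+1}\le C\max_{l\le m}\Big|\int(u-v)\varphi_l\Big|,\qquad u,v\in\M .
\]
\end{thm}

The theorem applies to Fourier samples, and to samples of a Gaussian blur, taken along any sequence that is dense in some ball. The stability is Lipschitz in a weak norm and H\"older in $L^2$. The degree of ill-posedness affects only $m$ and $C$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

We declare $g_1,\dots,g_m$ to be an orthonormal basis of $V$. The letters $C,c,A$ denote positive constants that may change from line to line. They depend on the a priori data and on the auxiliary exponents $M$, $M'$ and $t$ below. They never depend on $\rho$, on the particular conductivities, or on the small parameters $\delta,\eps,\kappa,h$. Norms $\|\cdot\|_r$ are those of $L^r$.

We first collect some elliptic estimates. By \eqref{eq:meyers} and H\"older's inequality,
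\begin{equation}\label{eq:equi}
\int_Z|\nabla w_\gamma^g|^2\le C|Z|^\theta,\qquad Z\subset\Omega,\quad\gamma\in\A,\quad|g|=1 .
\end{equation}

\begin{lem}\label{lem:ell}
There is $\tau_1\in(0,1]$ such that, for $\gamma,\gamma'\in\A$, $|g|=1$ and $|y|\le1$,
\begin{gather}
\|\nabla w_\gamma^g-\nabla w_{\gamma'}^g\|_2^2+|\F(\gamma)-\F(\gamma')|\le C\|\gamma-\gamma'\|_1^\theta,\label{eq:cont}\\
\|\gamma(\cdot+y)-\gamma\|_2^2+\|\nabla w_\gamma^g(\cdot+y)-\nabla w_\gamma^g\|_2^2\le C|y|^{\tau_1}.\label{eq:transl}
\end{gather}
\end{lem}

\begin{proof}
The weak formulation gives $\|\nabla w^g_\gamma-\nabla w^g_{\gamma'}\|_2\le C\|(\gamma-\gamma')\nabla w^g_\gamma\|_2$ and
\[
(\F(\gamma)-\F(\gamma'))[g,g']=\int(\gamma-\gamma')\nabla w_\gamma^g\cdot\nabla w_{\gamma'}^{g'}.
\]
H\"older's inequality with exponents $1/\theta$ and $p/2$ yields \eqref{eq:cont}.

Set $\tau=1$ in case (a). The first term of \eqref{eq:transl} is at most $C|y|^\tau$. Write $w=w_\gamma^g$ and $r=|y|^{1/2}$. Let $\zeta$ be a cutoff in $\Omega$ that vanishes within distance $2r$ of $\partial\Omega$, equals $1$ beyond distance $3r$, and satisfies $|\nabla\zeta|\le C/r$. Near its support, $W=w(\cdot+y)-w$ solves
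\[
\dv\big(\gamma(\cdot+y)\nabla W\big)=\dv\big((\gamma-\gamma(\cdot+y))\nabla w\big).
\]
The $L^2$ norm of $W$ on that support is at most $|y|\|\nabla w\|_2$. Testing with $\zeta^2W$ gives $\|\zeta\nabla W\|_2^2\le C(|y|^2/r^2+|y|^{\tau\theta})$. By \eqref{eq:equi}, the set where $\zeta\ne1$ contributes at most $Cr^\theta$ to the second term of \eqref{eq:transl}. We may take $\tau_1=\tau\theta/2$.
\end{proof}

The next lemma is the only place where the two cases of Hypothesis~\ref{hyp:gen} need separate arguments. It is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:uc}
There is $A$ such that, if $\gamma_1,\gamma_2\in\A$, $0<\delta\le1/2$ and $\|\gamma_1-\gamma_2\|_{L^1(\Omega_0)}\ge\delta$, then
\[
\int_\Omega|\gamma_1-\gamma_2|\,|\nabla w_{\gamma_1}^g|^2\ge\delta^A,\qquad|g|=1 .
\]
\end{lem}

By a Neumann series, $\gamma\mapsto w_\gamma^g$ is analytic from the uniformly positive functions of $L^\infty(\Omega)$ to $H^1(\Omega)$, and its derivatives of each order are bounded on $\A$. Its derivative in the direction $\beta$ is the function $\dot w_\beta\in H_0^1(\Omega)$ defined by
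\begin{equation}\label{eq:dot}
\int\gamma\nabla\dot w_\beta\cdot\nabla\varphi=-\int\beta\,\nabla w_\gamma^g\cdot\nabla\varphi,\qquad\varphi\in H_0^1(\Omega).
\end{equation}
Differentiating $\F$ and using \eqref{eq:dot}, we find
\begin{equation}\label{eq:der}
\partial_\beta\F(\gamma)[g,g']=\int\beta\,\nabla w_\gamma^g\cdot\nabla w_\gamma^{g'},\qquad
\partial_\beta\partial_{\beta'}\F(\gamma)[g,g]=-2\int\gamma\,\nabla\dot w_\beta\cdot\nabla\dot w_{\beta'} .
\end{equation}

For $e\in\R^d$, let $U_e$ be the solution of $\Delta U_e=-\dv(\phi e)$ in $\R^d$ that vanishes at infinity. The right-hand side is bounded, has compact support and has zero mean. Hence
\begin{equation}\label{eq:U}
|U_e(y)|\le C|e|(1+|y|)^{1-d},\qquad|\nabla U_e(y)|\le C|e|(1+|y|)^{-d}.
\end{equation}
The quadratic form $q(e)=\int_{\R^d}|\nabla U_e|^2$ is positive definite, since $e\cdot\nabla\phi\not\equiv0$ for $e\ne0$.

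In the next three lemmas $\gamma_1,\gamma_2\in\A$ are fixed, and $w_i^g=w_{\gamma_i}^g$. We choose representatives of the fields $\nabla w_i^{g_a}$ and define $\nabla w_i^g(x)$ by linearity in $g$. Set $\Phi=\F(\gamma_1)-\F(\gamma_2)$. The derivative $\partial_\beta\Phi$ is taken by moving both conductivities in the direction $\beta$. Define
\[
Q(x)[g,g']=\nabla w_1^g(x)\cdot\nabla w_1^{g'}(x)-\nabla w_2^g(x)\cdot\nabla w_2^{g'}(x),\qquad
P^g(x)=\frac{q(\nabla w_1^g(x))}{\gamma_1(x)}-\frac{q(\nabla w_2^g(x))}{\gamma_2(x)} .
\]

\begin{lem}\label{lem:dich}
There is $A_0\ge1$ such that, if $\|\gamma_1-\gamma_2\|_{L^1(\Omega_0)}\ge\delta$ with $0<\delta\le1/2$, then
\[
\max\big(\|Q[g,g]\|_1,\|P^g\|_1\big)\ge\delta^{A_0},\qquad|g|=1 .
\]
\end{lem}

\begin{proof}
We omit the superscript $g$. Since $w_1-w_2\in H_0^1(\Omega)$, the equation for $w_1$ gives
\[
\int\gamma_1|\nabla w_1-\nabla w_2|^2=\int\gamma_1\big(|\nabla w_2|^2-|\nabla w_1|^2\big)\le C\|Q[g,g]\|_1 .
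\]
Moreover,
\[
q(\nabla w_1)\Big(\frac1{\gamma_1}-\frac1{\gamma_2}\Big)=P^g-\frac{q(\nabla w_1)-q(\nabla w_2)}{\gamma_2}.
\]
By the Cauchy--Schwarz inequality, $\int|\gamma_1-\gamma_2||\nabla w_1|^2\le C(\|P^g\|_1+\|Q[g,g]\|_1^{1/2})$. The claim follows from Lemma~\ref{lem:uc}.
\end{proof}

We now show that the derivatives of $\Phi$ at a fine scale sample $Q$ and $P^g$. For $h=2^{-j}$ and $x\in\Omega$, write $\beta_x=\beta_{j,\lfloor x/h\rfloor}$, with the integer part taken componentwise. For $T\ge1$, we call $x$ \emph{$T$-bounded} if $|\nabla w_i^g(x)|\le T$ for $i=1,2$ and all $|g|=1$.

\begin{lem}\label{lem:probe}
There are constants $\nu,h_0>0$ such that, for $h=2^{-j}\le h_0$, there is a set $\mathcal G\subset\Omega$ with $|\Omega\setminus\mathcal G|\le Ch^\nu$ and with the following properties. For $x\in\mathcal G$, the function $\beta_x$ is supported in $\Omega$, and
\begin{equation}\label{eq:first}
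|h^{-d}\partial_{\beta_x}\Phi-Q(x)|\le Ch^\nu .
\end{equation}
If $x,x'\in\mathcal G$ are $T$-bounded and $|g|=1$, then
\begin{equation}\label{eq:second}
h^{-d}\partial_{\beta_x}\partial_{\beta_{x'}}\Phi[g,g]=
\begin{cases}-2P^g(x)+O(T^2h^\nu)&\text{if }x'=x,\\ O(T^2h^\nu)&\text{if }|x-x'|\ge2h^{1/2}.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
Put $\nu=\tau_1/32$ and $R=h^{-4\nu/d}$, so that $Rh\le h^{1/2}$. Define
\begin{multline*}
\omega(x)=h^{-d}\int_{|y|<Rh}\Big(|Q(x+y)-Q(x)|+\sum_i|\gamma_i(x+y)-\gamma_i(x)|^2\\
+\sum_{i,a}|\nabla w_i^{g_a}(x+y)-\nabla w_i^{g_a}(x)|^2\Big)\,dy .
\end{multline*}
By \eqref{eq:transl} and the Cauchy--Schwarz inequality, $\int_\Omega\omega\le CR^d(Rh)^{\tau_1/2}\le Ch^{4\nu}$. Thus
\[
\mathcal G=\{x\in\Omega:\dist(x,\partial\Omega)>Rh,\ \omega(x)\le h^{2\nu}\}
\]
satisfies $|\Omega\setminus\mathcal G|\le Ch^\nu$. For small $h$, the function $\beta_x$ is supported in $B(x,Rh/2)$. Its integral is $h^d$, so \eqref{eq:first} follows from \eqref{eq:der}.

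Let $x\in\mathcal G$ be $T$-bounded. Fix $i$, and write $\gamma=\gamma_i$, $w=w_i^g$ and $e=\nabla w(x)$. The function
\[
Y(y)=\frac{h}{\gamma(x)}\,U_e\big(y/h-\lfloor x/h\rfloor\big)
\]
solves \eqref{eq:dot} with frozen coefficients. More precisely,
\[
\gamma(x)\int\nabla Y\cdot\nabla\varphi=-\int\beta_x\,e\cdot\nabla\varphi\quad\text{for }\varphi\in H_0^1(\Omega),\qquad
\gamma(x)\int_{\R^d}|\nabla Y|^2=h^d\frac{q(e)}{\gamma(x)} .
\]
Let $Z_x=\zeta Y\in H_0^1(\Omega)$, where $\zeta$ is a cutoff supported in $B(x,Rh)$, equal to $1$ on $B(x,Rh/2)$, with $|\nabla\zeta|\le C/(Rh)$. By \eqref{eq:U},
\[
\|\nabla Z_x\|_\infty\le CT,\qquad\|\nabla Z_x\|_2\le CTh^{d/2},\qquad\|\nabla(Z_x-Y)\|_{L^2(\R^d)}\le CTh^{d/2}R^{-d/2}.
\]
For $\varphi\in H_0^1(\Omega)$ we have
\[
\int\gamma\nabla(\dot w_{\beta_x}-Z_x)\cdot\nabla\varphi=-\int\Big(\beta_x(\nabla w-e)+(\gamma-\gamma(x))\nabla Z_x+\gamma(x)\nabla(Z_x-Y)\Big)\cdot\nabla\varphi .
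\]
Each of the three fields in parentheses has $L^2$ norm at most $CTh^{d/2+\nu}$, since $\omega(x)\le h^{2\nu}$ and $R^{-d/2}=h^{2\nu}$. Taking $\varphi=\dot w_{\beta_x}-Z_x$, we get $\|\nabla(\dot w_{\beta_x}-Z_x)\|_2\le CTh^{d/2+\nu}$. The same bounds give
\[
\int\gamma|\nabla\dot w_{\beta_x}|^2=\int\gamma|\nabla Z_x|^2+O(T^2h^{d+\nu})=h^d\frac{q(e)}{\gamma(x)}+O(T^2h^{d+\nu}).
\]
If $|x-x'|\ge2h^{1/2}$, then $Z_x$ and $Z_{x'}$ have disjoint supports, and so $\int\gamma\nabla\dot w_{\beta_x}\cdot\nabla\dot w_{\beta_{x'}}=O(T^2h^{d+\nu})$. We subtract the results for $i=1$ and $i=2$, and use \eqref{eq:der}.
\end{proof}

\begin{lem}\label{lem:minor}
For every integer $M\ge1$ there is $A(M)$ such that the following holds whenever $0<\kappa\le1/2$ and $h=2^{-j}\le\kappa^{A(M)}$.
\begin{enumerate}[label=(\roman*)]
\item If $|g|=1$ and $\|P^g\|_1\ge\kappa$, then the matrix $(\partial_{\beta_{j,k}}\partial_{\beta_{j,k'}}\Phi[g,g])_{k,k'\in I_j}$ has an $M\times M$ minor of modulus at least $h^{(d+1)M}$.
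\item If $d(M-1)<m$ and $\|Q[g,g]\|_1\ge\kappa$ for all $|g|=1$, then the same is true of the matrix $(\partial_{\beta_{j,k}}\Phi[g_a,g_{a'}])$, with rows indexed by $k\in I_j$ and columns by $(a,a')$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $W$ be one of the functions $P^g$ or $Q[g,g]$, with $|g|=1$, and suppose that $\|W\|_1\ge\kappa$. The integral of $|W|$ over the set $\{|W|\ge\kappa/(2|\Omega|)\}$ is at least $\kappa/2$. By \eqref{eq:equi}, this set has measure at least $c_1\kappa^{1/\theta}$. The points that are not $T$-bounded have measure at most $CT^{-2}$. We take $T=\kappa^{-A_1}$, with $A_1$ so large that this is less than $c_1\kappa^{1/\theta}/2$. If $A(M)$ is large, the union of $\Omega\setminus\mathcal G$ with any $M$ balls of radius $2h^{1/2}$ also has measure less than $c_1\kappa^{1/\theta}/2$. We conclude that
\begin{equation}\label{eq:select}
\text{outside any $M$ such balls there is a $T$-bounded $x\in\mathcal G$ with $|W(x)|\ge c\kappa$.}
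\end{equation}

(i) Apply \eqref{eq:select} repeatedly with $W=P^g$, to obtain points $x_1,\dots,x_M$ at mutual distances at least $2h^{1/2}$. By \eqref{eq:second}, the matrix $(h^{-d}\partial_{\beta_{x_k}}\partial_{\beta_{x_l}}\Phi[g,g])_{k,l}$ differs by $O(T^2h^\nu)$ from a diagonal matrix whose diagonal entries have moduli in $[c\kappa,CT^2]$. Its determinant has modulus at least $(c\kappa)^M-CT^{2M}h^\nu$, which exceeds $h^M$ if $A(M)$ is large.

(ii) We choose unit vectors $\tilde g_l\in V$ and points $x_l$ alternately, for $l=1,\dots,M$. The conditions
\[
\nabla w_1^{g}(x_k)=\nabla w_2^{g}(x_k),\qquad k<l,
\]
are at most $d(M-1)<m$ linear equations for $g\in V$. Let $\tilde g_l$ be a unit solution, and choose $x_l$ by applying \eqref{eq:select} to $W=Q[\tilde g_l,\tilde g_l]$. The matrix $(Q(x_k)[\tilde g_l,\tilde g_l])_{k,l}$ is triangular. Its entries are $O(T^2)$, and its diagonal entries have modulus at least $c\kappa$. By \eqref{eq:first}, for large $A(M)$,
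\[
\big|\det\big(h^{-d}\partial_{\beta_{x_k}}\Phi[\tilde g_l,\tilde g_l]\big)_{k,l}\big|\ge(c\kappa)^M-CT^{2M}h^\nu\ge c'\kappa^M .
\]
In particular, the $\beta_{x_k}$ are distinct. The last matrix is the product of the $M\times m^2$ matrix $(h^{-d}\partial_{\beta_{x_k}}\Phi[g_a,g_{a'}])$ and an $m^2\times M$ matrix with entries in $[-1,1]$. By the Cauchy--Binet formula, the first factor has an $M\times M$ minor of modulus at least $c''\kappa^M\ge h^M$.
\end{proof}

The following elementary lemma turns large minors into small probabilities.

\begin{lem}\label{lem:ball}
Let $\Psi\colon[-1,1]^{n_1}\to\R^{n_2}$ be a $C^2$ map whose components have all partial derivatives of orders one and two bounded by $C_0$. Let $\xi$ be uniform on $[-1,1]^{n_1}$, and let $\eps>0$ and $0<\mu\le1$. The probability that $\max_i|\Psi_i(\xi)|\le\eps$, and that $\Psi'(\xi)$ has an $M\times M$ minor of modulus at least $\mu$, is at most
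\[
C(n_1n_2)^M(\eps/\mu^2)^M,
\]
where $C$ depends only on $M$ and $C_0$.
\end{lem}

\begin{proof}
There are at most $(n_1n_2)^M$ minors. We fix one, freeze the other variables and discard the other components. This reduces the proof to the case $n_1=n_2=M$. Where $|\det\Psi'|\ge\mu$, the least singular value of $\Psi'$ is at least $c\mu$. Divide $[-1,1]^M$ into at most $C\mu^{-M}$ cubes, so small that $\Psi'$ varies by at most $c\mu/2$ in operator norm on each of them. On a cube that contains a point with $|\det\Psi'|\ge\mu$, we have $|\Psi(\xi)-\Psi(\xi')|\ge c\mu|\xi-\xi'|/2$. The part of such a cube where $\max_i|\Psi_i|\le\eps$ therefore has diameter at most $C\eps/\mu$, and measure at most $C(\eps/\mu)^M$. We sum over the cubes.
\end{proof}

We can now estimate the probability that one pair of unknowns gives nearly the same data.

\begin{prop}\label{prop:pair}
Let $M\ge1$ be an integer with $d(M-1)<m$, and let $0<t<M$. There are $C$ and $A$ such that, if $u,v\in\M$ and $\|u-v\|_{L^1(\Omega_0)}\ge\delta$ with $0<\delta\le1/2$, then
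\[
\PP\big(|\F(u+b)-\F(v+b)|\le\eps\big)\le C(\rho\delta)^{-A}\eps^t,\qquad\eps>0 .
\]
\end{prop}

\begin{proof}
We may assume $\eps\le1$. The preceding lemmas apply to $\gamma_1=u+b$ and $\gamma_2=v+b$ for every value of the coefficients of $b$. With $h=2^{-j}$ we have $\partial/\partial\xi_{j,k}=\rho h^s\partial_{\beta_{j,k}}$, and the derivatives of $\Phi$ up to order three in these variables are uniformly bounded. Consider the random variable
\[
X=\min_{|g|=1}\|Q[g,g]\|_1 .
\]

\emph{Step 1: $X$ is rarely small.} Fix an integer $M'>m$, a unit vector $g$ and $0<\kappa<\delta^{A_0}$. Let $j$ be the least integer with $h\le\delta^{A_0A(M')}$. We condition on the coefficients at all other scales, and let $\Psi$ be the gradient of $\Phi[g,g]$ with respect to $(\xi_{j,k})_{k\in I_j}$. On the event $\|Q[g,g]\|_1\le\kappa$, the components of $\Psi$ have modulus at most $C\kappa$, by \eqref{eq:der}. On the same event, Lemma~\ref{lem:dich} gives $\|P^g\|_1\ge\delta^{A_0}$. By Lemma~\ref{lem:minor}(i), $\Psi'$ then has an $M'\times M'$ minor of modulus at least $(\rho^2h^{2s+d+1})^{M'}$. Since $\#I_j\le Ch^{-d}$ and $h\ge\delta^{A_0A(M')}/2$, Lemma~\ref{lem:ball} yields
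\[
\PP\big(\|Q[g,g]\|_1\le\kappa\big)\le C(\rho\delta)^{-A}\kappa^{M'} .
\]
For $\kappa\ge\delta^{A_0}$ this bound is trivial, provided that $A\ge A_0M'$. The function $g\mapsto\|Q[g,g]\|_1$ is uniformly Lipschitz on the unit sphere of $V$. A union bound over a $\kappa$-net of that sphere gives
\begin{equation}\label{eq:step1}
\PP(X\le\kappa)\le C(\rho\delta)^{-A}\kappa^{M'-m},\qquad0<\kappa\le1/2 .
\end{equation}

\emph{Step 2: $\Phi$ is rarely small when $X$ is not.} Given $0<\kappa\le1/2$, let $j$ now be the least integer with $h\le\kappa^{A(M)}$, and condition on all other scales. On the event $X>\kappa$, Lemma~\ref{lem:minor}(ii) shows that the Jacobian of $\Phi$ has an $M\times M$ minor of modulus at least $(\rho h^{s+d+1})^M$. By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:step2}
\PP(|\Phi|\le\eps,\ X>\kappa)\le C(\rho\kappa)^{-A_2}\eps^M,
\end{equation}
where $A_2$ does not depend on $M'$.

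\emph{Step 3: choice of the parameters.} Put $a=(M-t)/A_2$ and $\kappa=\eps^a/2$, and then choose $M'$ with $a(M'-m)\ge t$. The sum of \eqref{eq:step1} and \eqref{eq:step2} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=\lfloor2D/\theta\rfloor+1$. By Hypothesis~\ref{hyp:meas}, $d(M-1)<m$. Fix $t\in(2D/\theta,M)$, let $A$ be given by Proposition~\ref{prop:pair}, and choose $\alpha\in(0,1]$ with $(t-2D/\theta)/\alpha\ge A+1$. For $\delta=2^{-k}$, $k\ge1$, set
\[
\eps_\delta=(c_0\rho\eta\delta)^{1/\alpha},\qquad r_\delta=\eps_\delta^{1/\theta}\le\delta/2,
\]
where $c_0\le1/2$ will be fixed shortly. Let $\M_\delta\subset\M$ be an $r_\delta$-net with at most $Cr_\delta^{-D}$ points.

Suppose that some $u,v\in\M$ satisfy
\begin{equation}\label{eq:bad}
\|u-v\|_{L^1(\Omega_0)}\ge2\delta,\qquad|\F(u+b)-\F(v+b)|\le\eps_\delta .
\end{equation}
Their nearest points $u',v'\in\M_\delta$ then satisfy $\|u'-v'\|_{L^1(\Omega_0)}\ge\delta$. By \eqref{eq:cont}, they also satisfy $|\F(u'+b)-\F(v'+b)|\le C\eps_\delta$. By Proposition~\ref{prop:pair}, the probability that the net contains such a pair is at most
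\[
C(\rho\delta)^{-A}\eps_\delta^{\,t-2D/\theta}\le C(\rho\delta)^{-A}(c_0\rho\eta\delta)^{A+1}\le Cc_0\eta\delta .
\]
We choose $c_0$ so that $Cc_0\le1$, and we sum over $k$. With probability at least $1-\eta$, \eqref{eq:bad} fails for all $u,v\in\M$ and all $k$.

On this event, take $u,v$ that differ on $\Omega_0$, and let $\delta=2^{-k}\le1/2$ be the largest value with $2\delta\le\|u-v\|_{L^1(\Omega_0)}$. Since $\M$ is bounded, $\|u-v\|_{L^1(\Omega_0)}\le C\delta$. Since \eqref{eq:bad} fails, $c_0\rho\eta\delta<|\F(u+b)-\F(v+b)|^\alpha$. This proves \eqref{eq:main}. The last assertion follows by letting $\eta\to0$ and, for injectivity, by exhausting $\Omega$ with countably many sets $\Omega_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

Let $f=G(z)-G(z')$. For a unit vector $\omega$, let $f_\omega(t)=\int_{x\cdot\omega=t}f$ be the Radon projection of $f$, which is supported in $[-1,1]$. For $d=1$ this means $f_\omega(t)=f(t\omega)$.

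\begin{lem}\label{lem:sign}
There are $N$ and $C$, independent of $z,z'$ and $\omega$, such that $f_\omega$ changes sign at most $N$ times, up to a null set, and
\begin{equation}\label{eq:tail}
\int_{|\zeta|>R}|\hat f(\zeta)|^2\,d\zeta\le C/R,\qquad R\ge1 .
\end{equation}
\end{lem}

\begin{proof}
By a theorem of Comte, Lion and Rolin \cite{CLR}, the volume of the fibers of a globally subanalytic family of bounded sets is a polynomial in globally subanalytic functions of the parameters and in their logarithms. It is therefore definable in the structure $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{DMM}. We apply this to the regions under the graphs of the positive and negative parts of $f$. It follows that $\int_{x\cdot\omega<t}f$ is a definable function of $(z,z',\omega,t)$. In an o-minimal structure, the members of a definable family of functions of one variable are piecewise monotone, with a uniformly bounded number of pieces \cite[Chapter~3]{vdD}. The derivative in $t$ of our function is $f_\omega$, which proves the first claim.

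For the same reason, the restrictions of $f$ to lines are piecewise monotone with boundedly many pieces. They are bounded, so their total variations are uniformly bounded. Hence $\|f(\cdot+y)-f\|_2^2\le C\|f(\cdot+y)-f\|_1\le C|y|$. Plancherel's identity, averaged over $|y|\le1/R$, gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\mu(f)$ be the largest modulus of a moment of $f$ of degree at most $N$. Let $t_1,\dots,t_n\in[-1,1]$, $n\le N$, be the sign changes of $f_\omega$, and put $\pi_k(t)=\prod_{i\le k}(t-t_i)$. Then
\[
\Big|\int f_\omega\pi_k\Big|=\Big|\int f(x)\pi_k(x\cdot\omega)\,dx\Big|\le C\mu(f),\qquad k\le n .
\]
As in the classical one-dimensional argument (see \cite[Lemma~2.2]{SY}), the product $f_\omega\pi_n$ has constant sign. Hence also $\int|f_\omega\pi_n|\le C\mu(f)$. Newton's interpolation formula for $\psi(t)=e^{-irt}$ reads
\[
\psi(t)=\sum_{k<n}\psi[t_1,\dots,t_{k+1}]\,\pi_k(t)+\psi[t_1,\dots,t_n,t]\,\pi_n(t),
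\]
and a divided difference of $\psi$ of order $k$ has modulus at most $|r|^k/k!$. Since $\hat f(r\omega)=\int f_\omega\psi$, we obtain
\begin{equation}\label{eq:four}
|\hat f(\zeta)|\le C(1+|\zeta|)^N\mu(f),\qquad\zeta\in\R^d .
\end{equation}
Together with \eqref{eq:tail}, this gives $\|f\|_2^2\le C(\mu(f)^2R^{2N+d}+1/R)$ for $R\ge1$. The numbers $\mu(f)$ are bounded. Optimizing over $R$, and using \eqref{eq:four} once more, we get
\begin{equation}\label{eq:mom}
\|f\|_{H^{-N-d}}+\|f\|_2^{2N+d+1}\le C\mu(f).
\end{equation}

It remains to find $m$ such that $\mu(f)\le m\max_{l\le m}|\int f\varphi_l|$ for all $f\in\M-\M$. Suppose that this fails for every $m$, at some $f_m$. By \eqref{eq:mom}, the functions $f_m/\mu(f_m)$ are bounded in $H^{-N-d}$. A subsequence converges weakly to a distribution supported in $B$. This distribution has a moment of modulus $1$ and annihilates every $\varphi_l$, contrary to the assumption.
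\end{proof}

\section{Conclusions}

We have shown that injectivity and smoothness of a generator are not needed for stability. For Calder\'on's problem with a generic bias, finite dimension of the range and mild spatial regularity give a H\"older estimate from finitely many prescribed voltages. For linear problems, subanalyticity of the generator gives such an estimate without any randomness.

Theorem~\ref{thm:main} has two limitations. The exponent $\alpha$ is not explicit, because Lemma~\ref{lem:uc} rests on compactness, and it may be very small. Moreover, the true conductivity must lie in $\M+b$, or close to it: letting $\rho\to0$ gives no estimate on $\M$ itself. We do not know whether the bias can be dispensed with for all subanalytic generators, as it can in Theorem~\ref{thm:lin}.

The proof extends to any subclass of $\mathcal R(E,\tau)$ whose perturbations by $b$ satisfy Lemma~\ref{lem:uc}. Curved interfaces in dimension $d\ge3$ are thereby reduced to a question of unique continuation. It would also be useful to know whether a random bias improves the behavior of gradient methods.

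\appendix

\section{Appendix: proof of Lemma~\ref{lem:uc}}\label{app}

Write $f=\gamma_1-\gamma_2$ and $w=w^g_{\gamma_1}$, with $|g|=1$. By Hypothesis~\ref{hyp:meas}, $w$ is not constant. By the maximum principle, $|w|\le C_1$ for a constant $C_1$ that depends only on $V$. Since $f$ is bounded, the set
\[
Z=\{x\in\Omega_0:|f(x)|\ge\delta/(2|\Omega|)\}
\]
has measure at least $c\delta$. As $\delta\le1/2$, it is enough to prove a lower bound of the form $c\delta^A$.

\subsection{Polyhedral partitions}

The function $f$ is uniformly Lipschitz on the cells of at most $2n$ hyperplanes. For small $c'$, the $c'\delta$-neighborhood of these hyperplanes cannot contain $Z$. Hence $|f|\ge c\delta$ on a ball of radius $c\delta$ centered in $\Omega_0$. With $r_0=\dist(\Omega_0,\partial\Omega)/4$, it therefore suffices to prove that
\begin{equation}\label{eq:balls}
\int_{B(x,r)}|\nabla w_\gamma^g|^2\ge cr^A,\qquad\gamma\in\A,\quad|g|=1,\quad x\in\overline{\Omega_0},\quad0<r\le r_0 .
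\end{equation}
The bound has to be uniform as the partition degenerates. We combine the frequency method of \cite{GL86} with a three-annulus argument of the kind introduced in \cite{Sim83}.

Let $\gamma$ be any conductivity that is Lipschitz on the cells of finitely many hyperplanes. Let $v\not\equiv0$ solve $\dv(\gamma\nabla v)=0$ in a connected open set containing the origin. With $B_r=B(0,r)$, put
\[
L(r)=r^{-d}\int_{B_r}\gamma v^2,\qquad N(r)=L(2r)/L(r).
\]
We need three facts.

\paragraph{Fact 1: $v$ does not vanish on any ball} Unique continuation holds for Lipschitz coefficients \cite{GL86}. Consider a ball that is cut in half by one hyperplane and meets no other. If $v$ vanishes on one half, then it also solves the equation whose coefficient is a Lipschitz extension of $\gamma$ from the other half. So $v$ vanishes on the ball. The claim follows, since removing the intersections of distinct hyperplanes leaves the domain connected.

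\paragraph{Fact 2: $N(r)$ is bounded as $r\to0$} In a small ball all the hyperplanes pass through $0$, so $\gamma$ is uniformly Lipschitz along almost every ray. Let
\[
H(r)=\int_{\partial B_r}\gamma v^2,\qquad I(r)=\int_{B_r}\gamma|\nabla v|^2=\int_{\partial B_r}\gamma v\,\partial_rv .
\]
We have $H>0$, by Fact 1 and uniqueness for the Dirichlet problem. For almost every small $r$,
\[
H'=\frac{d-1}rH+2I+O(H),\qquad I'=\frac{d-2}rI+2\int_{\partial B_r}\gamma(\partial_rv)^2+O(I).
\]
The second formula is Rellich's identity. It follows from the stationarity of the energy under the deformations $x\mapsto x+t\zeta(|x|)x$, with $\zeta$ compactly supported. These preserve rays, so they involve only the radial derivative of $\gamma$. By the Cauchy--Schwarz inequality, $(rI/H)'\ge-C\,rI/H$. Thus $rI/H$ is bounded as $r\to0$, and $H(2r)\le CH(r)$ for small $r$. Integration in $r$ proves the claim.

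\paragraph{Fact 3: the homogeneous case} Suppose that $\gamma$ is homogeneous of degree zero and that $v$ is a solution on $\R^d$. Expand $v$ in the eigenfunctions of the form $\int_{\mathbb S^{d-1}}\gamma|\nabla Y|^2$ on $L^2(\mathbb S^{d-1},\gamma)$. Each coefficient solves an Euler equation in $r$, and finite energy excludes the singular solution. This gives $L(r)=\sum_\lambda c_\lambda r^{2\lambda}$ with $c_\lambda\ge0$, where $\lambda$ ranges over a countable set $\Sigma(\gamma)$ that is independent of $v$. By the Cauchy--Schwarz inequality, $N(1)\le N(2)$. Equality forces the sum to have a single term, and then $N(1)=4^\lambda$ for some $\lambda\in\Sigma(\gamma)$.

\paragraph{Uniform doubling} Consider the functions $v=w_\gamma^g-a$, with $\gamma\in\A$, $|g|=1$ and $|a|\le C_1$, and with the origin moved to any point of $\overline{\Omega_0}$. By compactness, \eqref{eq:cont} and Fact 1, we have $L(r_0)\ge c$ and $N(r_0)\le C$ uniformly. Call the radii $2^{-i}r_0$, $i\ge0$, \emph{dyadic}. We claim that $N(r)$ is uniformly bounded over all these functions and all dyadic radii. This implies $L(r)\ge cr^A$. Choosing $a$ to be the mean of $w_\gamma^g$ on the ball, we then obtain \eqref{eq:balls} from Poincar\'e's inequality.

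Suppose that the claim fails. Then there are $\gamma_k$, $v_k$ and dyadic radii $s_k$ with $N_k(s_k)\to\infty$. We pass to subsequences without changing notation, and we assume that the number of hyperplanes is constant and that their unit normals converge. Call a sequence of dyadic radii $t_k\ge s_k$ \emph{good} if $N_k(t_k)$ is bounded. The constant sequence $r_0$ is good.

Let $(t_k)$ be good. Along a subsequence, the hyperplanes rescaled by $1/t_k$ converge or escape to infinity. Off the limiting hyperplanes, $\gamma_k(t_k\cdot)$ converges pointwise in $B_2$ to a conductivity $\gamma$ that is Lipschitz on their cells. By Caccioppoli's inequality, $v_k(t_k\cdot)/L_k(t_k)^{1/2}$ converges in $L^2_{\mathrm{loc}}(B_2)$, and weakly in $H^1_{\mathrm{loc}}(B_2)$, to a solution for $\gamma$ with $L(1)=1$. By Facts 1 and 2, there is $N^*$ such that
\begin{equation}\label{eq:good}
\lim_{k\to\infty}N_k(2^{-i}t_k)<N^*\qquad\text{for every }i\ge1 .
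\end{equation}
In particular, $s_k/t_k\to0$. Let $\gamma^0(y)=\lim_{\eps\to0^+}\gamma(\eps y)$. We increase $N^*$ so that it differs from $4^\lambda$ for all $\lambda\in\Sigma(\gamma^0)$.

Call a hyperplane \emph{near} if its distance from the origin is $o(t_k)$. We may assume that the others stay at distance at least $ct_k$. Let $t_k'$ be the smallest dyadic radius that is at least $s_k$ and at least the distance of every near hyperplane. Then $t_k'=o(t_k)$. We show below that a subsequence of $(t_k')$ is good. Along it, $t_k'>s_k$ for large $k$, since $N_k(s_k)\to\infty$. So, along a further subsequence, one fixed near hyperplane has distance greater than $t_k'/2$. Thus $(t_k')$ has fewer near hyperplanes than $(t_k)$. This cannot be repeated more than $n$ times, which is the desired contradiction.

Suppose, then, that $N_k(t_k')\to\infty$. Let $r_k$ be the largest dyadic radius in $[t_k',t_k/2]$ with $N_k(r_k)>N^*$. By \eqref{eq:good}, $r_k=o(t_k)$. Hence
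\begin{equation}\label{eq:above}
N_k(2^ir_k)\le N^*\qquad\text{for each fixed $i\ge1$ and all large $k$.}
\end{equation}
In particular $(2r_k)$ is good, and the analogue of \eqref{eq:good} for this sequence shows that $t_k'=o(r_k)$.

Take $y$ that is not orthogonal to any limiting normal, and take a small $\eps>0$. For large $k$, the points $r_ky$ and $\eps t_ky$ lie in the same cell of $\gamma_k$. Indeed, the near hyperplanes are at distance $o(r_k)$ from the origin, and the others do not meet $B_{ct_k}$. So $|\gamma_k(r_ky)-\gamma_k(\eps t_ky)|\le C\eps|y|$. Letting $k\to\infty$ and then $\eps\to0$, we see that $\gamma_k(r_k\cdot)\to\gamma^0$ almost everywhere in $\R^d$.

By \eqref{eq:above} and Caccioppoli's inequality, a subsequence of $v_k(r_k\cdot)/L_k(2r_k)^{1/2}$ converges in $L^2_{\mathrm{loc}}(\R^d)$ to a nonzero solution for $\gamma^0$. This solution satisfies $N(1)\ge N^*\ge N(2)$. By Fact 3, $N^*=4^\lambda$ for some $\lambda\in\Sigma(\gamma^0)$, contrary to the choice of $N^*$. This completes the proof in case (a).

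\subsection{The two-dimensional case}

Since $\Omega$ is simply connected, there is a stream function $\tilde w$ with $\nabla\tilde w=\gamma_1(-\partial_2w,\partial_1w)$. The map $F=w+i\tilde w$ has Jacobian $J_F=\gamma_1|\nabla w|^2$, and it is quasiregular with distortion at most $\max(2,E')$. We use the following standard results from \cite{AIM}. By Stoilow's factorization, $F=\psi\circ\chi$. Here $\chi$ is the principal quasiconformal homeomorphism of the plane whose Beltrami coefficient is that of $F$, extended by zero, and $\psi$ is holomorphic in $\chi(\Omega)$. On bounded sets, $\chi$ and $\chi^{-1}$ are bounded and H\"older continuous, and their Jacobians are bounded in $L^{p_1}$ for some $p_1>1$. All these bounds are uniform over $\A$. The change of variables formula and H\"older's inequality give
\begin{equation}\label{eq:qc}
\int_Z\gamma_1|\nabla w|^2=\int_{\chi(Z)}|\psi'|^2,\qquad|Z|\le C|\chi(Z)|^{1-1/p_1}.
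\end{equation}
The first identity holds with any measurable subset of $\Omega$ in place of $Z$.

By H\"older continuity, there are uniform radii $r_1,r_2>0$ such that, for $x\in\overline{\Omega_0}$ and $y=\chi(x)$,
\[
\chi(B(x,r_2))\subset B(y,r_1),\qquad B(y,4r_1)\subset\chi(\Omega).
\]
Since $|\operatorname{Re}\psi|\le C_1$, we have $|\psi'|\le C$ on $B(y,3r_1)$. The integral $\int_{B(x,r_2)}|\nabla w|^2$ is positive, because $\psi$ is not constant. By \eqref{eq:cont}, it is continuous in $(\gamma_1,g,x)$, which ranges over a compact set. It therefore has a positive lower bound, and so $\sup_{B(y,r_1)}|\psi'|\ge c$.

By Jensen's formula, $\psi'$ has a bounded number of zeros $y_i$ in $B(y,2r_1)$. Dividing them out and applying Harnack's inequality to the logarithm of the modulus of the quotient, we obtain $|\psi'(y')|\ge c\prod_i|y'-y_i|$ for $y'\in B(y,r_1)$. A bounded number of these discs cover $\chi(\Omega_0)$. Hence, for some $a>0$,
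\[
\big|\{y'\in\chi(\Omega_0):|\psi'(y')|\le t\}\big|\le Ct^a,\qquad t>0 .
\]
Choose $t$ so that the right-hand side equals $|\chi(Z)|/2$. Then \eqref{eq:qc} gives
\[
\int_Z\gamma_1|\nabla w|^2\ge t^2|\chi(Z)|/2\ge c|Z|^A .
\]
Since $|Z|\ge c\delta$ and $|f|\ge c\delta$ on $Z$, this completes the proof in case (b). \qed

\end{document}
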